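# Sharp on One Side: The Limiting Dynamics of Sharpness-Aware Minimization on ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilateral Sharpness-Aware Minimization was motivated by an unproved claim: that Sharpness-Aware Minimization (SAM) can end at minima that are sharp on one side. Smooth theory cannot express this claim, because a smooth minimum is symmetric to leading order. We prove it by deriving the limiting dynamics of single-sample SAM through the activation boundaries of a ReLU layer. Under explicit non-degeneracy and angle conditions, SAM acts as a ratchet. It follows a constrained gradient flow of the Hessian trace in which a unit that switches off on a sample never switches on again. SAM holds blocked units at their kinks, so its worst-case sharpness contains an explicit term that the Hessian misses. We construct two-layer networks on which SAM lowers the Hessian trace while multiplying its own objective by a factor proportional to the width. Finally, a probe across the kinks removes the extra term, with the same limiting path and no additional gradient evaluation.

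## I. Introduction

SAM [1] is designed to lower the largest loss in a ball around the weights. Deng, Pang, Zhang and Huang [2] argue that it inspects too few directions and may leave one side of a minimum steep. They call this the Flatness Indicator Problem (FIP), and they add a descent-side term, Min-Sharpness (MinS), to the usual Max-Sharpness (MaxS). Their evidence for the FIP is empirical, and their theorem concerns stationarity.

The available theory points the other way. For smooth models, SAM with batch size one follows the gradient flow of the Hessian trace along the minimizers [3]. To leading order, this is exactly descent on its objective. For a ReLU network, however, that theorem stops applying when the first pre-activation reaches zero.

In this paper we continue the dynamics past that moment and find the FIP there. Our contributions are as follows:

- We identify the limit of SAM through activation boundaries, with any number of units resting on their kinks (Theorem 1). In the limit, deactivation is irreversible. To our knowledge, this is the first such description of SAM.
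- We compute the worst-case sharpness of the iterates and show that MinS misses the sharp side. We also give a probe that removes it (Theorem 2).
- We show that SAM can raise its own objective by a factor linear in the width, from an open set of minimizers (Theorem 3).

## II. Related Works

### A. Background of SAM

Let $L=\frac1n\sum_iL_i$. For batch size one and radius $\rho$, the two indicators are

$$
\begin{aligned}
\mathrm{MaxS}(w)&=\frac1n\sum_i\max_{\|\varepsilon\|\le\rho}L_i(w+\varepsilon)-L(w),\\
\mathrm{MinS}(w)&=L(w)-\frac1n\sum_i\min_{\|\varepsilon\|\le\rho}L_i(w+\varepsilon).
\end{aligned}\tag{1}
$$

SAM targets $L+\mathrm{MaxS}$, and Bilateral SAM (BSAM) [2] targets $L+\mathrm{MaxS}+\mathrm{MinS}$. On smooth losses, full-batch SAM reduces the top Hessian eigenvalue [3], [4], and single-sample SAM reduces the trace [3]. The latter result, due to Wen, Ma and Li, is the closest to ours. We borrow from [3], [5] the idea of following a projection of the iterates onto the minimizers.

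### B. SAM and ReLU Activations

Andriushchenko et al. [6] observed that SAM prunes ReLU activations, and found a term in one update that lowers pre-activations. Dauphin et al. [7] argued that gradient penalties fail with ReLU because automatic differentiation omits its delta-function second derivative. Chen et al. [8] showed, in a signal-and-noise model, that the SAM perturbation can deactivate weakly active neurons and so prevent noise memorization. That one-step effect is also the source of our ratchet. These works do not derive a limiting trajectory. Asymmetric valleys were introduced in [9], and a two-sided definition of flatness is studied in [10].

Our proof treats SAM as a relaxation method for linear inequalities [11] and uses Hoffman's error bound [12].

## III. Method

### A. Gates

The inputs $x_1,\dots,x_n$ are unit vectors with labels $y_i$. The weights are $w=(v_1,\dots,v_m,\phi)$, and

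$$
f_i(w)=F\big((v_1\cdot x_i)^+,\dots,(v_m\cdot x_i)^+,\phi\big),\qquad r_i=f_i-y_i,\qquad L_i=\tfrac12r_i^2 .
$$

Here $F$ is any $C^3$ function and represents the remaining layers. A two-layer network has $f_i=\sum_j\phi_j(v_j\cdot x_i)^+$.

A *gate* is a pair $e=(i,j)$. Its pre-activation $z_e=v_j\cdot x_i$ is linear in $w$, with unit gradient $\nu_e$. Its backpropagated signal $a_e(w)$ is $\partial_jF$, evaluated on sample $i$. The gate is *open* if $z_e>0$ and *closed* otherwise.

For a set $D$ of gates, define the smooth branch $f_i^D$ by replacing $z_e^+$ with $0$ for $e\in D$ and with $z_e$ for $e\notin D$. As in backpropagation, derivatives of $f_i$ at $w$ are those of the branch given by the closed gates of $w$. For any set of gates, a subscript $i$ selects those of sample $i$. The vectors $\nu_e$, $e\in D_i$, are orthonormal and orthogonal to $\nabla f_i^D$. Put

$$
S_D(w)=\frac1{2n}\sum_i\|\nabla f_i^D(w)\|^2 .
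$$

At zero loss with closed set $D$, this is half the Hessian trace.

### B. SAM and the Gate Probe

Each step draws $i$ uniformly and independently, sets $s=\operatorname{sign}r_i(w_k)$ with $\operatorname{sign}0=1$, and computes

$$
\varepsilon=\rho s\frac{\nabla f_i}{\|\nabla f_i\|}+\theta\rho\sum_{\substack{e=(i,j)\\ z_e\le0,\ sa_e>0}}\nu_e,\qquad
w_{k+1}=w_k-\eta\nabla L_i(w_k+\varepsilon).\tag{2}
$$

The choice $\theta=0$ is standard SAM. We call $\theta=1$ the *gate probe*. It also lifts by $\rho$ each closed gate whose opening would increase the loss. Its perturbation may leave the ball, but we always measure sharpness by (1).

**Time complexity:** The signals $a_e$ come from the first backward pass, so both methods use two gradient evaluations per step.

### C. The Ratchet Flow

The mechanism is as follows. Near zero loss, SAM keeps flipping the sign of each residual. Consider a barely open gate. When $sa_e>0$, it stays open at $w+\varepsilon$, and the update lowers $z_e$ by order $\eta\rho$. When $sa_e<0$, the perturbation closes it, and the compensating upward move is lost. The resulting force exceeds the smooth drift, which has order $\eta\rho^2$. The kink therefore acts as a one-way wall.

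Let $M_D=\{w: f_i^D(w)=y_i\ \forall i,\ z_e(w)\le0\ \forall e\in D\}$. A *$D$-flow* is a Lipschitz curve in $M_D$ such that, almost everywhere,

$$
\dot W=-\nabla S_D-\sum_i\mu_i\nabla f_i^D-\sum_{e\in D}\lambda_e\nu_e,\qquad \lambda_e\ge0,\qquad \lambda_ez_e(W)=0.\tag{3}
$$

This is the projected gradient flow of $S_D$ on $M_D$. The projected flow of a locally Lipschitz field exists locally and is unique when the constraints are $C^2$ with independent active gradients [13].

Let $w_0$ have zero loss and no zero pre-activation. The **ratchet flow** starts at $w_0$ with $D$ equal to its closed set. It follows the $D$-flow until a gate outside $D$ reaches zero, which we call a *closing*. It then adds that gate to $D$ and continues. Write $D(t)$ for the resulting increasing set and $S(t)=S_{D(t)}(W(t))$. Gates in $D(t)$ may hit, slide along and leave their kinks any number of times.

### D. Convergence Analysis

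**Assumption 1 (Non-degeneracy).** At each $W(t)$, $t\in[0,T]$, the vectors $\nabla f_i$ and the vectors $\nu_e$ with $z_e=0$ are linearly independent. Moreover, $a_e\ne0$ for these gates.

At a closing point, let $Z^*$ be the set of gates with $z_e=0$, and let $\sigma$ be the least singular value of this system of vectors. Let $\gamma_e$ be the length of the projection of $\nu_e$ onto the span of the other vectors. Put $N_i=\|\nabla f_i\|$ and $\bar N_i^2=N_i^2+\sum_{e\in Z_i^*}a_e^2$.

**Assumption 2 (Regular closings).** Closings occur before time $T$, one gate at a time. When $e_0$ closes, the continuation of the preceding $D$-flow has $z_{e_0}<0$ immediately afterwards. In addition, every $e=(i,j)\in Z^*$ satisfies

$$
2\gamma_eR<\frac{|a_e|}{\bar N_i},\qquad
R=\frac1\sigma\Big(\theta+\frac{(1+|a_{e_0}|)|a_{e_0}|}{N_{i_0}}\Big),\tag{4}
$$

where $i_0$ is the sample of $e_0$.

Condition (4) ensures that the jolt from one closing cannot throw a gate open. It is needed only at the finitely many closing points. The $v_j$-block shows that $\gamma_e$ is at most the cosine of the angle between $x_i$ and the span of the other inputs. Hence (4) always holds for orthogonal inputs. Between closings, no angle condition is needed.

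Let $t_k=\eta\rho^2k$. A property holds for *most steps* if the fraction of exceptions tends to zero in probability. We write $X_k\simeq Y_k$ if, for each $\delta>0$, most steps have $|X_k-Y_k|\le\delta$.

**Theorem 1 (SAM follows the ratchet flow).** *Suppose Assumptions 1 and 2 hold. Run (2) from $w_0$, with $\theta\in\{0,1\}$ and $\eta=\rho^\beta$ for a fixed $\beta>1$. As $\rho\to0$, over the steps with $t_k\le T$:*

1. *$\max_k\|w_k-W(t_k)\|\to0$ in probability.*
2. *For most steps, the closed set of $w_k$ is exactly $D(t_k)$.*
3. *$\frac12\operatorname{tr}\nabla^2L(w_k)\simeq S(t_k)$. The function $S$ is nonincreasing and drops by $a_e^2/(2n)$ when $e$ closes.*

The proof is in Appendix A.

**Remark:** Only the smoothness of $F$ near the trajectory is used. Later layers may therefore be ReLU layers, provided that their pre-activations do not vanish along $W$.

## IV. Flatness Results

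### A. The Sharp Side

Call $[t_1,t_2]\subset[0,T]$ a *contact interval* if it contains no closing, the set $Z=\{e:z_e(W(t))=0\}$ is constant on it, and the multipliers $\lambda_e$, $e\in Z$, are bounded below by a positive constant. On such an interval, the smooth drift would open the gates of $Z$, and the walls block it. Define

$$
J_i^\pm=\sum_{e\in Z_i,\ \pm a_e>0}a_e^2,\qquad J(t)=\frac1{2n}\sum_i\max(J_i^+,J_i^-)\quad\text{at }W(t).
$$

**Theorem 2 (The FIP and its removal).** *In the setting of Theorem 1, on every contact interval,*

$$
\frac{\mathrm{MaxS}(w_k)}{\rho^2}\simeq
\begin{cases}S(t_k)+J(t_k)&\text{for SAM},\\ S(t_k)&\text{for the gate probe}.\end{cases}
$$

*For both methods, $L(w_k)/\rho^2\simeq0$ and $\mathrm{MinS}(w_k)/\rho^2\simeq0$.*

The proof in Appendix B shows that, under SAM, the two sides of the valley of sample $i$ have curvatures $\|\nabla f_i^D\|^2+J_i^\pm$. The Hessian reports only the first term. Adding MinS does not change the indicator at this order.

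### B. SAM Can Increase Its Own Objective

**Theorem 3 (A gap linear in the width).** *For every $m\ge2$ there are $3m$ samples and a two-layer ReLU network of width $m+1$ with the following property. For every $\delta>0$, there is a nonempty relatively open set of zero-loss points $w_0$ for which Assumptions 1 and 2 hold for all $T$, and*

$$
\mathrm{MaxS}(w_0)\le(\tfrac43+\delta)\rho^2\quad\text{for small }\rho .
$$

*For every $T>1$ and $\beta>1$, most SAM steps with $t_k\in[1,T]$ satisfy*

$$
\mathrm{MaxS}(w_k)\ge(\tfrac43+\tfrac m6-\delta)\rho^2 .
$$

*With the gate probe, most of these steps satisfy $\mathrm{MaxS}(w_k)\le(\frac43+\delta)\rho^2$.*

Thus SAM multiplies its objective by about $1+m/8$, even though the limiting Hessian trace never increases. The construction is in Appendix C.

## V. Conclusions

The FIP of [2] occurs at leading order in ReLU networks. The effect that lets SAM prune activations permanently also leaves it resting against their kinks. Probing across closed gates keeps the pruning and moves the sharp side out of the ball.

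Our results cover batch size one, small radii, and kinks in the first layer. We do not know whether (4) can be dropped. We have not analyzed the trajectory of BSAM, and we make no claim about test error.

## Appendix A. Proof of Theorem 1

### Notation

Put $h=\eta\rho$ and $\zeta_e=z_e+\theta\rho$. Constants $c,C>0$ do not depend on $\rho$. Let $M_D^\rho$ be $M_D$ with $\zeta_e$ in place of $z_e$. Write $d(w)=\operatorname{dist}(w,M_D^\rho)$ and $d_k=d(w_k)$. An iterate is *calm* if $d_k<\eta$.

We work near a point $w^*$ of the flow, with zero gates $Z^*$. In the *ordinary case*, $D$ is the current set, so $Z^*\subseteq D$. In the *closing case*, $w^*$ is the closing point of $e_0$ and $D$ is the preceding set, so $Z^*\setminus D=\{e_0\}$.

Take a small ball $U$ around $w^*$. On it, the conditions of Assumption 1 hold uniformly for the gates of $Z^*$, and all other pre-activations stay away from zero. By the inverse function theorem,

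$$
d(w)\asymp\max_i|f_i^D-y_i|+\max_{e\in D}\zeta_e^+\qquad(w\in U).\tag{5}
$$

Fix $C_0\ge1$ larger than $2R$ for every closing. Call $w\in U$ *admissible* if:

- $d(w)\le C_0\rho$;
- $z_e<\rho|a_e|/\|\nabla f_i\|$ for every $e=(i,j)\in D\cap Z^*$;
- $z_{e_0}>0$, in the closing case.

A *run* starts at a stopping time, lasts at most $C/(h\rho)$ steps, and stops at the first inadmissible iterate.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every window of at least $\rho^{-1/2}$ steps within our horizon draws each sample with frequency at least $1/(2n)$. Lemma 2 and its consequences are stated on this event.

### One step

For a step with sample $i$ and sign $s$, let $E=\{e\in D_i:sa_e>0,\ \zeta_e>0\}$. Let $\chi=1$ if we are in the closing case, $i=i_0$, and $e_0$ is closed at $w+\varepsilon$. Otherwise let $\chi=0$. The step is a *push* if $E\ne\emptyset$ or $\chi=1$. It is *clean* if it is not a push and no gate of $D_i$ is open at $w$.

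**Lemma 1.** *From an admissible $w$, the next iterate is*

$$
w'=w-\kappa\Big(s\nabla f_i^D+\sum_{e\in E}|a_e|\nu_e+\chi|a_{e_0}|\nu_{e_0}\Big)-h\rho\,b,\tag{6}
$$

*with $ch\le\kappa\le Ch$ and $\|b\|\le C$. On clean steps, $b=\frac12\nabla\|\nabla f_i^D\|^2+O(\rho+d/\rho)$. Moreover,*

$$
s(f_i^D-y_i)+\sum_{e\in E}|a_e|\zeta_e\ge|r_i|-Cd^2.\tag{7}
$$

*Proof.* The perturbation moves an open gate of sample $i$ by $\rho sa_e/\|\nabla f_i\|$. It moves a closed gate by $\theta\rho$ if $sa_e>0$, and otherwise not at all. By admissibility, the gates of $D_i$ open at $w+\varepsilon$ are exactly those of $E$. The gate $e_0$ can be closed there only if $sa_{e_0}<0$. All these gates have pre-activation $O(\rho)$. Hence $s\nabla f_i(w+\varepsilon)$ is the bracket in (6) plus $O(\rho)$.

Set $\kappa=\eta s\,r_i(w+\varepsilon)$. Expanding $F$ gives

$$
\kappa/\eta=|r_i|+s\nabla_\phi F\cdot\varepsilon_\phi+\sum_{e=(i,j)}sa_e\big(z_e(w+\varepsilon)^+-z_e(w)^+\big)+O(\rho^2).
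$$

Every term before the remainder is nonnegative and $O(\rho)$. The terms from $\phi$ and from gates outside $Z^*$ sum to $\rho\|g\|^2/\|\nabla f_i\|$, where $g$ is the part of $\nabla f_i$ orthogonal to $\{\nu_e:e\in Z_i^*\}$. Assumption 1 gives $\|g\|\ge c$, which proves (6).

On a clean step, put $N=\|\nabla f_i^D\|$. Then $\nabla f_i(w+\varepsilon)=\nabla f_i^D+\rho s\nabla N+O(\rho^2)$ and $\kappa=h(N+O(\rho+d/\rho))$. This gives the formula for $b$.

Finally, $r_i=f_i^D-y_i+\sum_{e\in D_i}a_ez_e^++O(d^2)$. Multiply by $s$ and use $z_e^+\le\zeta_e^+$ to obtain (7). ∎

For a nearby $q\in M_D^\rho$ and $x=\|w-q\|$, we have $d\le x$ and $\nu_e\cdot(w-q)\ge\zeta_e(w)$ for $e\in D$. So (6) and (7) give

$$
\|w'-q\|^2\le x^2-2\kappa|r_i|-2\kappa\chi|a_{e_0}|\big(z_{e_0}(w)-z_{e_0}(q)\big)+Ch(h+\rho x+x^2).\tag{8}
$$

### The restoring force

**Lemma 2.** *If $w_k$ is admissible and $d_k\ge\eta$, there is a length $l\asymp d_k/h$, determined by $w_k$, with the following property. If the run lasts $l$ more steps, then*

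$$
d_{k+l}\le(1-c)d_k+Ch\textstyle\sum\chi,
$$

*where the sum is over these steps.*

*Proof.* Write $d=d_k$. For each $i$, $s$ and $E\subseteq\{e\in D_i\cap Z^*:sa_e>0\}$, define an affine *piece*

$$
\ell(w)=s\big(f_i^D(w_k)-y_i+\nabla f_i^D(w_k)\cdot(w-w_k)\big)+\sum_{e\in E}|a_e(w_k)|\zeta_e(w).
$$

Each step *uses* the piece given by its own $i,s,E$. This is the largest piece with that $i,s$ at the current iterate.

By (5), some piece has $\ell(w_k)\ge c_1d$. Let $H$ be a large constant. There are boundedly many pieces, so for some bounded integer $p\ge1$, the number $\epsilon=c_1dH^{-2p}$ has no value $\ell(w_k)$ in $(\epsilon,H^2\epsilon)$. Call a piece *large* if $\ell(w_k)\ge H^2\epsilon$, and *small* otherwise. At least one piece is large.

Take $l=\lceil H\epsilon/h\rceil$, which is at least $c/\rho$. During the window, each piece changes by at most $CH\epsilon\le H^2\epsilon/4$. Large pieces therefore stay above $\frac34H^2\epsilon$ and above all small pieces.

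Let $c_2<1$ be a small constant, chosen after $H$. If $\sum\chi\ge c_2\epsilon/h$, the lemma follows from $d_{k+l}\le d+Chl$. Assume otherwise.

Consider a step with $\chi=0$ that uses $\ell$. It equals $-\kappa\nabla\ell+O_H(h\rho)$, and (7) gives $\ell(w)\ge-C_Hd^2$. If $\|q-w_k\|\le Cd$ and $\ell(q)\le Cd^2$, then, since $h\le\rho d$ and $d\le C_0\rho$,

$$
\|w'-q\|^2\le\|w-q\|^2-2\kappa\,\ell(w)^++C_Hh\rho d.\tag{9}
$$

The last terms sum to $o(\epsilon^2)$ over the window.

We claim that at least $\epsilon/h$ steps use a large piece. Suppose not. Hoffman's bound [12] states that, for each matrix $A$, $\operatorname{dist}(u,\{u':Au'\le0\})\le C_A\|(Au)^+\|_\infty$. Take as coordinates the linearized residuals and the quantities $|a_e(w_k)|\zeta_e$. This coordinate map has a uniformly bounded right inverse, and the pieces become fixed linear forms with coefficients $0,\pm1$. Hence some $q$ within $C\epsilon$ of $w_k$ makes every small piece nonpositive.

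Apply (9) to the steps that use small pieces and have $\chi=0$. The other steps move a total distance of at most $C\epsilon$. Thus $\|w_{k+l}-w_k\|\le C\epsilon$, with $C$ independent of $H$.

On the other hand, some pair $(i,s)$ has a large piece. Sample $i$ is drawn at least $l/(2n)$ times, but fewer than $\epsilon/h$ times with sign $s$. In the sum of the steps (6), the coefficient of $\nabla f_i^D(w_k)$ therefore has magnitude at least $(cH-C)\epsilon$. Linear independence gives $\|w_{k+l}-w_k\|\ge c(cH-C)\epsilon-o(\epsilon)$. For large $H$ this is a contradiction, which proves the claim.

Now apply (9) with $q$ a nearest point of $M_D^\rho$ to $w_k$. The steps with $\chi=1$ add at most $C_Hc_2\epsilon d$ to the squared distance. So

$$
d_{k+l}^2\le d^2-c(1-c_2)H^2\epsilon^2+C_Hc_2\epsilon d+o(d^2).
$$

Since $\epsilon\asymp d$, a small enough $c_2$ completes the proof. ∎

Divide a run into these windows, advancing by one step from each calm iterate. This has three consequences.

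**(a)** From a calm start, $d_k\le C\eta$ until a step with $\chi=1$ is taken. Since $\eta=o(\rho)$, an ordinary run with a calm start can lose admissibility only by leaving $U$.

**(b)** A stretch of non-calm iterates starting at $k$ has length at most $C(d_k/h+\sum\chi)$. This follows by summing Lemma 2.

**(c)** From a calm start, at most $C\sum\chi$ steps have $d_k>C\eta$. Indeed, $(d-2\eta)^+$ rises by at most $Ch\sum\chi$ across a window, and it also loses $cd$ if the window starts with $d\ge4\eta$. This bounds the total length of such windows. Elsewhere $d\le C\eta$.

### Averaging

Let $p_k$ be the nearest point to $w_k$ on the manifold $\Gamma=\{f^D=y\}$, so that $\|w_k-p_k\|\le d_k$. Let $P$ be the tangent projector of $\Gamma$. Put $G_i=\frac12P\nabla\|\nabla f_i^D\|^2$ and $G=\frac1n\sum_iG_i$. Taylor expansion of the nearest-point map turns (6) into

$$
p_{k+1}=p_k-\sum_{e\in Z^*}\lambda_{k,e}P(p_k)\nu_e-h\rho\big(G_{i_k}(p_k)+\xi_k\big).\tag{10}
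$$

Here $\lambda_{k,e}=\kappa|a_e|$ for the pushed gates, and it is zero otherwise. We always have $\|\xi_k\|\le C$, and on clean steps $\|\xi_k\|\le C(\rho+d_k/\rho)$.

By Assumption 1, after shrinking $U$, a fixed vector $u$ satisfies $u\cdot P\nu_e\ge1$ for all $e\in Z^*$. Put $\tau_k=\sum_e\lambda_{k,e}+h\rho$. Summing (10) against $u$ shows that every run satisfies

$$
\textstyle\sum_k\tau_k\le C,\qquad\#\{\text{pushes}\}\le C/h.\tag{11}
$$

**Lemma 3.** *A run with a calm start has $o_P(1/(h\rho))$ unclean steps, and $h\rho\sum_k\|\xi_k\|=o_P(1)$.*

*Proof.* Fix a large $K$. Form consecutive disjoint blocks of $B=\lceil\rho^{-2}\rceil$ steps, starting each at the next iterate with $d\le C\eta$. By (c) and (11), only $O(1/h)$ steps are left out. By (11), the blocks with more than $K/\rho$ pushes contain at most $C/(Kh\rho)$ steps.

In any other block, let $q\in M_D^\rho$ be nearest to the first iterate, and let $X$ be the running maximum of $\|w_k-q\|$. While $X\le\rho$, summing (8) gives $X^2\le C\eta^2+CK\eta X$. Hence $X\le CK\eta$ throughout the block, and (8) also gives $\sum\kappa|r_{i_k}|\le CK^2\eta^2$. At most $CB/K$ of its steps can then have $|r_{i_k}|>K^3h$.

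So, apart from $(C/K+o(1))/(h\rho)$ steps, there is no push, $d_k\le CK\eta$, and $|r_{i_k}|\le K^3h$.

Call $w_k$ *exposed* if some $e=(i,j)\in D$ is open and $|r_i(w_k)|\le K^3h$. Every remaining unclean step starts at an exposed iterate. Given such an iterate, the next $l_K=\lceil CK^3\rceil$ draws all equal $i$ with probability $n^{-l_K}$.

Suppose they do, that none is a push, and that the run continues. The gates of $D_i$ are then closed at every perturbed point, so their incoming weights do not move. Thus $e$ stays open, and the absence of pushes forces $s=-\operatorname{sign}a_e$ throughout. Each step changes $sr_i$ by $-\kappa\|\nabla f_i^D\|^2+O(h\rho)\le-ch$. This contradicts $sr_i\ge0$.

Such a sequence of draws must therefore contain a push or end the run. By (11),

$$
n^{-l_K}\,\mathbb E\,\#\{\text{exposed iterates}\}\le l_K(C/h+1).
$$

Let $\rho\to0$ and then $K\to\infty$. ∎

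**Lemma 4.** *Let $W$ be a $D$-flow in $U$ with $z_e(W)\le0$ for all $e\in Z^*$. A run that starts calm within $o_P(1)$ of the start of $W$ stays within $o_P(1)$ of $W$ until it stops.*

*Proof.* Measure time from the start, and put $\Delta_k=p_k-W(t_k)$. Projecting (3) gives $\dot W=-G-\sum\lambda_eP\nu_e$, with bounded multipliers. For $p,q\in\Gamma$,

$$
(p-q)\cdot P(p)\nu_e=z_e(p)-z_e(q)+O(\|p-q\|^2).
$$

If $\lambda_{k,e}>0$, then $z_e(p_k)\ge-C\rho$ and $z_e(W)\le0$. If $\lambda_e(t)>0$, then $z_e(W(t))=0$ and $z_e(p_k)\le C\rho$. Both kinds of wall force therefore increase $\|\Delta_k\|^2$ by at most $C\tau_k(\rho+\|\Delta_k\|^2)$. Since $G$ is Lipschitz and $\tau_k\le Ch$,

$$
\|\Delta_{k+1}\|^2\le(1+C\tau_k)\|\Delta_k\|^2+C\rho\tau_k+Ch\rho\|\xi_k\|-2h\rho\,\Delta_k\cdot(G_{i_k}-G)(p_k).
$$

The last terms are martingale differences with total variance $O(h\rho)$. Doob's inequality, Lemma 3, (11) and the discrete Gronwall inequality give $\max_k\|\Delta_k\|=o_P(1)$. ∎

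### Passing a closing

**Lemma 5.** *In the closing case, let $D'=D\cup\{e_0\}$ and take $U$ small enough. While it remains in $U$, a run with a calm start stays admissible until $z_{e_0}\le0$. Within $C/\eta$ further steps, it reaches an iterate that is calm for $D'$.*

*Proof.* Below, $\delta$ denotes quantities that become arbitrarily small when we shrink $U$ and then $\rho$. Starting from a calm iterate, let $k_0$ be the first index with $z_{e_0}\le\rho|a_{e_0}|/\|\nabla f_{i_0}\|$. No earlier step has $\chi=1$, so $d_{k_0}\le C\eta$.

Take a nearest point of $M_D^\rho$. Move $z_{e_0}$ to zero and $f_{i_0}^{D'}$ to $y_{i_0}$, keeping the other outputs and the other pre-activations of $Z^*$ fixed. The required output change is $a_{e_0}z_{e_0}+O(\rho^2)$. This gives $q\in M_D^\rho$ with $z_{e_0}(q)=0$. Lowering $z_{e_0}$ by a further $\theta\rho$, with $f^{D'}$ fixed, gives $q'\in M_{D'}^\rho$. By the definitions of $\sigma$ and $R$,

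$$
\|w_{k_0}-q\|+\|q-q'\|\le(1+\delta)\rho R.
$$

Consider the next $C_1/\eta$ steps, for any constant $C_1$. Let $k_1$ be the first index with $z_{e_0}\le0$. Before $k_1$, apply (8) with $D$ and $q$, noting that its $\chi$-term is nonpositive. From $k_1$ on, apply it with $D'$ and $q'$. The errors sum to $o(\rho^2)$. So, while admissibility holds for the respective set, all iterates lie within $(1+\delta)\rho R$ of $q'$, and the condition $d\le C_0\rho$ is preserved.

Fix $e\in Z^*$. Measure the displacement from $k_0$ if $e\ne e_0$, and from $k_1$ if $e=e_0$. By (6), it equals $u+O(\rho^2)$, where $u$ is a combination of the $\nabla f_i^{D'}(w_{k_0})$ and the $\nu_{e'}$, $e'\in Z^*$. The coefficient of $\nu_e$ in $u$ is nonpositive. Splitting $\nu_e$ along and across the span of the other vectors gives $\nu_e\cdot u\le(\gamma_e+\delta)\|u\|$. Hence $z_e\le(2\gamma_eR+\delta)\rho$. By (4), this is below the admissibility threshold. Admissibility thus persists by induction.

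Before $k_1$, expand the displacement in the vectors $\nabla f_i^D(w_{k_0})$ and $\nu_e$. The coefficient of $\nu_{e_0}$ is $-\sum\kappa\chi|a_{e_0}|$, and the displacement is $O(\rho)$. So $\sum\chi\le C/\eta$, with $C$ independent of $C_1$.

By (b), within $C/\eta$ steps we reach either a later calm iterate or $k_1$. In the first case, repeat the argument. In the second, apply (b) to $D'$. Choosing $C_1$ larger than the sum of these two constants completes the proof. ∎

### Completion of the proof

Let $t_*$ be the next closing time. Cover the flow up to time $t_*-\epsilon$ by finitely many ordinary balls. Apply (a) and Lemma 4 in each, restarting at a calm iterate by (b). Letting $\epsilon\to0$ slowly, we reach a calm iterate at time $t_*-o(1)$ that lies within $o_P(1)$ of $W(t_*)$ and has $e_0$ open.

Now apply Lemma 4 to the continued $D$-flow of Assumption 2. Along it $z_{e_0}<0$ after $t_*$, so the run must stop within time $o_P(1)$. By Lemma 5, it stops because $e_0$ closes. It then becomes calm for $D'$, still within $o_P(1)$ of $W(t_*)$. Induction over the finitely many closings, followed by a last ordinary stretch, proves part 1.

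In an ordinary run, all gates outside $D$ are open. If a gate of $D$ is open, the next step is unclean with probability at least $1/n$. Lemma 3 therefore gives part 2.

At those steps, $\frac12\operatorname{tr}\nabla^2L=S_D+O(\max_i|r_i|)$. Equation (3) gives $\dot S=-\|\dot W\|^2$ almost everywhere. At a closing, orthogonality gives $S_D-S_{D'}=a_{e_0}^2/(2n)$. This proves part 3. ∎

## Appendix B. Proof of Theorem 2

It suffices to work in one ordinary ball with $Z^*=Z$. By (a), $d_k\le C\eta$, so $0\le\mathrm{MinS}\le L=O(\eta^2)$. Uniformly over $\|\varepsilon\|\le\rho$,

$$
r_i(w_k+\varepsilon)=\nabla f_i^D\cdot\varepsilon+\sum_{e\in Z_i}a_e\big(z_e(w_k)+\nu_e\cdot\varepsilon\big)^++o(\rho).\tag{12}
$$

For $\theta=1$, we have $z_e(w_k)\le-\rho+C\eta$. The sum is then $o(\rho)$, and the claim follows.

For $\theta=0$, we show that most steps have $z_e(w_k)=o(\rho)$ for all $e\in Z$. On $\Gamma$, let $\mathbf z=(z_e)_{e\in Z}$, and let $\Sigma$ be the Gram matrix of the vectors $P\nu_e$. Define

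$$
\lambda^*=-\Sigma^{-1}(\nu_e\cdot G)_{e\in Z},\qquad V=\mathbf z^\top\Sigma^{-1}\mathbf z.\tag{13}
$$

Differentiating $\mathbf z(W)=0$ shows that $\lambda^*(W)$ is the multiplier vector in (3). Its entries are therefore at least $c$ near the trajectory. By (10), $\mathbf z_k=\mathbf z(p_k)$ satisfies

$$
\mathbf z_{k+1}=\mathbf z_k-\Sigma\lambda_k+h\rho(\Sigma\lambda^*+\xi_k'),
$$

where $\xi_k'$ is a bounded martingale difference plus $O(\|\xi_k\|)$.

Every entry of $\mathbf z_k$ is at most $C\eta$, and every pushed entry is at least $-C\eta$. Hence $\mathbf z_k\cdot\lambda^*\le-c\|\mathbf z_k\|+C\eta$ and $-\mathbf z_k\cdot\lambda_k\le C\eta\tau_k$. Put $\omega=\sqrt{\eta\rho}$ and $Q_k=(V(p_k)+\omega^2)^{1/2}$. Concavity of the square root gives

$$
Q_{k+1}-Q_k\le-ch\rho\frac{\|\mathbf z_k\|}{Q_k}+h\rho\frac{\mathbf z_k^\top\Sigma^{-1}\xi_k'}{Q_k}+C\tau_k\Big(\frac\eta\omega+\|\mathbf z_k\|\Big).
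$$

Theorem 1 gives $\max_kQ_k=o_P(1)$. The last two terms sum to $o_P(1)$, by the martingale variance bound, Lemma 3 and (11). Thus $h\rho\sum_k\|\mathbf z_k\|/Q_k=o_P(1)$. Most steps therefore have $\|\mathbf z_k\|\le\omega=o(\rho)$.

At those steps, we may delete $z_e(w_k)$ from (12). The vectors $\nabla f_i^D$ and $\nu_e$, $e\in Z_i$, are orthogonal, so Cauchy–Schwarz and its equality case give

$$
\max_{\|\varepsilon\|\le\rho}\pm r_i(w_k+\varepsilon)=\rho\sqrt{\|\nabla f_i^D\|^2+J_i^\pm}+o_P(\rho).
$$

Square the larger value, halve it, and average over $i$. ∎

## Appendix C. Proof of Theorem 3

**Construction.** Let $x_j^{\rm a},x_j^{\rm b}$, $1\le j\le m$, be orthonormal, and put

$$
\bar x=m^{-1/2}\sum_jx_j^{\rm a},\qquad x_j^{\rm c}=\tfrac17x_j^{\rm b}+\tfrac{\sqrt{48}}7\bar x .
$$

Give the families a, b and c the labels $1$, $\frac75$ and $\frac65$. Let $w^*$ have output weights $\phi_0=\dots=\phi_m=1$ and

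$$
v_0=\sum_jx_j^{\rm a}-(\sqrt{48m}-7)\sum_jx_j^{\rm b},\qquad
v_j=\tfrac75x_j^{\rm b}-\sum_{j'\ne j}x_{j'}^{\rm b}.
$$

Neuron $0$ has pre-activation $1$ on families a and c, and is negative on family b. Neuron $j\ge1$ has pre-activation $\frac75$ on $x_j^{\rm b}$, $\frac15$ on $x_j^{\rm c}$, and zero on all of family a. It is negative elsewhere.

So $w^*$ interpolates. Let $D$ be its closed set and $Z$ its $m^2$ zero gates. The squared gradient norms on the three families are $2$, $\frac{74}{25}$ and $\frac{76}{25}$. Hence $S_D=\frac43$ and $J=\frac m6$ at $w^*$.

**Non-degeneracy.** Consider a vanishing combination of the vectors in Assumption 1. The $v_0$-block forces the coefficients of families a and c to vanish. The $\phi_j$-coordinates do the same for family b. The remaining vectors $\nu_e$ are orthonormal. Also $a_e=1$ for every gate, so Assumption 1 holds near $w^*$.

**Multipliers.** Comparing blocks, and using $\frac45x_j^{\rm c}-\frac4{35}x_j^{\rm b}=\frac{4\sqrt{48}}{35}\bar x$, gives

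$$
n\nabla S_D(w^*)=\sum_j\big(\nabla f_j^{\rm a}+\tfrac97\nabla f_j^{\rm b}+\nabla f_j^{\rm c}\big)-\frac{4\sqrt{48}}{35\sqrt m}\sum_{e\in Z}\nu_e .
$$

Thus all entries of $\lambda^*$ in (13) are positive near $w^*$.

**Attraction.** Take $w_0\in M_D$ close to $w^*$, with $z_e<0$ for all $e\in Z$. By linear independence, these points form a nonempty relatively open subset of the zero-loss set. Along the $D$-flow near $w^*$, the condition $\lambda_ez_e=0$ gives

$$
\dot V=2\,\mathbf z\cdot\lambda^*+O(\|\mathbf z\|^2)\le-c\sqrt V .
$$

The flow therefore reaches $\mathbf z=0$ in time $O(\|w_0-w^*\|)$, and remains there as long as it is near $w^*$.

On the manifold $\Gamma\cap\{\mathbf z=0\}$, interpolation determines every open pre-activation from $\phi$, and

$$
nS_D=m(\phi_0^2+\phi_0^{-2})+\sum_{j=1}^m(\phi_j^2+\phi_j^{-2}).
$$

Rescaling a neuron varies its $\phi_j$ within this manifold. Hence $\|\dot W\|\ge c(S_D-\frac43)^{1/2}$ there. Together with $\dot S=-\|\dot W\|^2$, this bounds the remaining path length by $C(S_D-\frac43)^{1/2}$.

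If $w_0$ is close enough to $w^*$, the flow thus stays in any prescribed neighborhood of $w^*$ forever. It has no closing, and $[1,T]$ is a contact interval. Theorem 2 gives both claims about the iterates. Finally, the network is smooth near $w_0$, so $\mathrm{MaxS}(w_0)=(S_D(w_0)+o(1))\rho^2$. ∎
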